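# The lower Peano derivative of a Hölder function in the plane is Fréchet at almost every point of its domain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bednařík and Pastor proved that, in finite dimension, the lower second-order Peano derivative is Fréchet at a stationary point of ℓ-stability. We ask what remains of this, almost everywhere, without ℓ-stability. By the domain of the derivative we mean the set of points at which it is defined and exceeds $-\infty$ in every direction. For a Hölder function on the plane, the derivative is a quadratic form and is Fréchet at almost every point of its domain. For continuous functions this is false. In a finer statement concerning curves, we determine exactly which moduli of continuity are admissible. In $\mathbb R^N$ we prove the almost everywhere result for $C^{1,\alpha}$ functions with $\alpha>1-2/N$, and we place the general case between two forms of the Kakeya conjecture.

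*Keywords:* Peano derivative; Second-order optimality conditions; ℓ-stability; Hölder continuity; Nikodym set

## 1. Introduction and preliminary facts

Second-order conditions stated along rays are sufficient for optimality only when something ties the different rays together. In [1], Bednařík and Pastor used for this purpose a one-sided uniformity, which they called the Fréchet property.

Let us recall the notions involved. We write $S$ for the unit sphere of the Euclidean space $\mathbb R^N$, $N\ge2$, $B(x,r)$ for an open ball and $|E|$ for Lebesgue outer measure. For $f:\mathbb R^N\to\mathbb R$ we put
$$f^\ell(x;h)=\liminf_{t\downarrow0}\frac{f(x+th)-f(x)}t$$
and, when this is finite,
$$\Delta_tf(x;h)=\frac{f(x+th)-f(x)-tf^\ell(x;h)}{t^2/2},\qquad \underline f^{\prime\ell}_P(x;h)=\liminf_{t\downarrow0}\Delta_tf(x;h).$$
The *domain* $D(f)$ consists of the points $x$ such that $f^\ell(x;h)$ is finite and $\underline f^{\prime\ell}_P(x;h)>-\infty$ for every $h\in S$.

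For $x\in D(f)$, the derivative $\underline f^{\prime\ell}_P(x;\cdot)$ is *Fréchet* if for each $\varepsilon>0$ there is $\delta>0$ such that, for all $h\in S$ and $0<t<\delta$,
$$\Delta_tf(x;h)>\begin{cases}\underline f^{\prime\ell}_P(x;h)-\varepsilon,&\text{if }\underline f^{\prime\ell}_P(x;h)<+\infty,\\ 1/\varepsilon,&\text{otherwise.}\end{cases}$$
The function $f$ is *ℓ-stable* at $x$ if, for some $K$, we have $|f^\ell(y;h)-f^\ell(x;h)|\le K\|y-x\|$ for all $h\in S$ and all $y$ near $x$.

**Theorem 1** ([1, Lemma 3, Proposition 1]). *If $f:\mathbb R^N\to\mathbb R$ is ℓ-stable at $x$ and $f^\ell(x;\cdot)=0$, then $\underline f^{\prime\ell}_P(x;\cdot)$ is continuous, is Fréchet, and equals the lower second-order Hadamard derivative.*

Our question is whether the Fréchet property holds by itself at almost every point of $D(f)$. We obtain the following answers.

- In the plane it does for locally Hölder functions (Theorem 2). For a continuous function it can fail at almost every point of a square (Example 2).
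- In the plane, consider the points where $f$ has an approximate second-order expansion that also bounds it from below up to a higher-order error. The failures among them have length zero on every $C^1$ arc, for all functions with modulus of continuity $\omega$, exactly when $\liminf_{r\downarrow0}\omega(r)/r^\alpha=0$ for some $\alpha>0$ (Theorem 3).
- In $\mathbb R^N$ it does for $C^{1,\alpha}$ functions with $\alpha>1-2/N$. For Hölder functions and $N\ge3$ our result is conditional on a Kakeya inequality (Theorem 4).

These results are not differentiability theorems. Let $C$ be the Cantor set of positive length obtained by removing, at stage $k$, the middle fraction $(k+1)^{-2}$ of each interval. Then $f=\operatorname{dist}(\cdot,C\times C)$ satisfies $\limsup_{t\downarrow0}f(x+th)/t^2=+\infty$ for all $x\in C\times C$ and $h\in S$. So the one-sided form of the definition in [1] is essential.

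Almost everywhere results on Peano derivatives go back to Marcinkiewicz and Zygmund [2]. For first-order directional derivatives, see Zajíček [3] and the work of Haslam-Jones and Ward discussed there. Section 2 uses the density and extension arguments of this tradition. They do not control *every* ray from a point. Indeed, Nikodym [4] constructed a set of full measure in a square, each point of which lies on a line missing the rest of the set. See [5–7] for refinements.

The main step is to show that Nikodym's lines cannot be thickened to cusps of any power order (Lemmas 2 and 3). The closest estimate known to us is due to Altaf [8]. If the parts of the lines within $\varepsilon$ of their base points are removed, the $\delta$-neighbourhood of what remains has area at least $c/(\varepsilon\log(1/\delta))$, once $\delta$ is below a threshold depending on the set and on $\varepsilon$. We need to take $\delta$ equal to a fixed power of $\varepsilon$. For this we use Córdoba's overlap argument [9] with a weight, so that one logarithm pays for all scales together.

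## 2. Quadratic points

**Definition 1.** We call $x$ a *quadratic point* of a continuous function $f$ if there is a polynomial $P_x$ of degree at most two such that $R_x=f-P_x$ vanishes at $x$ and
$$\liminf_{y\to x}\frac{R_x(y)}{\|y-x\|^2}\ge0,\qquad \operatorname*{ap\,lim}_{y\to x}\frac{R_x(y)}{\|y-x\|^2}=0.$$
A direction $h\in S$ is then *exact* if $\liminf_{t\downarrow0}R_x(x+th)/t^2=0$.

**Lemma 1.** *Let $x\in D(f)$ be a quadratic point. For exact $h$ we have $f^\ell(x;h)=P_x'(x)h$ and $\underline f^{\prime\ell}_P(x;h)=P_x''(h,h)$. If all but finitely many directions are exact, then $\underline f^{\prime\ell}_P(x;\cdot)$ is Fréchet.*

**Proof.** We have $R_x(x+th)\ge-o(t^2)$ uniformly in $h\in S$. For exact $h$, we also have $R_x(x+th)=o(t^2)$ along a sequence. This gives both formulas, and the required uniformity over the exact directions. Any other single direction admits a suitable $\delta$ by the definition of the lower limit. □

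By a *cone* we mean a set $\Gamma=\{tu;\ t\ne0,\ u\in U\}$, where $U$ belongs to a fixed countable base of nonempty open subsets of $S$. We need three elementary facts.

(F1) Let $\phi$ be continuous, $\phi(0)=0$, $j\in\{1,2\}$, and $\liminf_{t\downarrow0}\phi(th)/t^j>-\infty$ for all $h\in S$. By Baire's theorem there are a cone $\Gamma$ and $k\in\mathbb N$ such that $\phi(v)\ge-k\|v\|^j$ for $v\in\Gamma$, $\|v\|\le1/k$.

(F2) For each cone there is $\mu$ such that $(x+\Gamma)\cap(z+\Gamma)\cap B(x,\mu d)\cap B(z,\mu d)$ contains a ball of radius $d=\|x-z\|$. If $x$ is a density point of $E$, there are points $z(y)\in E\cap(y+\Gamma)$ with $\|z(y)-y\|=o(\|y-x\|)$ as $y\to x$.

(F3) Suppose that a polynomial of degree at most two is bounded by $M$ on half, in measure, of a ball of radius $d$. Then it is $O(M)$, and its gradient is $O(M/d)$, on any fixed multiple of that ball.

**Proposition 1.** *Let $f:\mathbb R^N\to\mathbb R$ be continuous. Up to a null set, $D(f)$ is covered by countably many compact sets $E$ with the following property. There is a $C^{1,1}$ function $g$ equal to $f$ on $E$, and almost every $x\in E$ is a quadratic point of $f$, with $P_x$ the Taylor polynomial of $g$.*

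**Proof.** Step 1. By (F1), $D(f)$ is covered by countably many compact sets $E$ such that, for some $\Gamma$ and $k$,
$$f(y)\ge f(x)-k\|y-x\|\qquad(x\in E,\ y-x\in\Gamma,\ \|y-x\|\le1/k).$$
Since $\Gamma=-\Gamma$, this estimate is two-sided when also $y\in E$.

Let $x$ be a density point of $E$ and let $y\in E$ be close to $x$. The ball given by (F2) for $x$ and $y$ meets $E$, so $f(y)-f(x)=O(\|y-x\|)$. After a further countable decomposition and the removal of a null set, we may therefore assume that $f|_E$ is Lipschitz.

Almost every $x\in E$ is a density point at which a fixed Lipschitz extension of $f|_E$ has a gradient $p_x$. Put $L_x(y)=f(x)+\langle p_x,y-x\rangle$. Then
$$f(y)\ge f(z(y))-k\|y-z(y)\|=L_x(y)+o(\|y-x\|).$$
Hence $f^\ell(x;h)\ge\langle p_x,h\rangle$ for all $h$.

Step 2. If such a point lies in $D(f)$, then (F1) applies to $f-L_x$ at $x$ with $j=2$. Using Lusin's theorem, we cover almost all of $D(f)$ by new compact sets $E$ on which $p_x$ is continuous and, for some $\Gamma$ and $k$ with $\operatorname{diam}E\le1/k$,
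$$f(y)\ge L_x(y)-k\|y-x\|^2\qquad(x\in E,\ y-x\in\Gamma,\ \|y-x\|\le1/k).\tag{1}$$
Let $h\in\Gamma\cap S$, and let $x$ and $y=x+th$ lie in $E$. Applying (1) at both points gives
$$-kt^2\le f(y)-L_x(y)\le t\langle p_y-p_x,h\rangle+kt^2.$$
Thus $x\mapsto\langle p_x+2kx,h\rangle$ is monotone on $E$ along each line of direction $h$. By Lebesgue's theorem on monotone functions and Fubini's theorem, the Borel function
$$q(x,h)=\sup\bigl(\{0\}\cup\{|(f-L_x)(x+th)|/t^2;\ t\ne0,\ x+th\in E\}\bigr)$$
is finite almost everywhere on $E\times(\Gamma\cap S)$.

By the density theorem, almost every $x\in E$ therefore lies in one of the compact sets $E_m\subset E$ defined by the condition
$$\bigl|\{y\in B(x,r)\cap(x+\Gamma);\ |f(y)-L_x(y)|>m\|y-x\|^2\}\bigr|\le\tfrac14|B(0,r/\mu)|,\quad\forall r\le1/m.$$

Step 3. Let $x,z\in E_m$ and $d=\|x-z\|\le1/(m\mu)$. On half of the ball from (F2) we have $|L_x-L_z|\le2m\mu^2d^2$. By (F3),
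$$|L_x(z)-f(z)|\le Cd^2,\qquad\|p_x-p_z\|\le Cd.$$
For larger $d$ these bounds follow from boundedness. Whitney's extension theorem [10, Chapter VI] gives $g\in C^{1,1}$ with $g=f$ and $\nabla g=p$ on $E_m$.

Almost every $x\in E_m$ is a density point of $E_m$ at which $g$ is twice differentiable. Taking $z=z(y)\in E_m$ from (F2) and using (1), we get
$$f(y)\ge L_z(y)-k\|y-z\|^2\ge g(y)-C\|y-z\|^2=g(y)-o(\|y-x\|^2).$$
Since $f=g$ on $E_m$, the point $x$ is quadratic. □

## 3. Fréchet property in the plane

We say that $f$ is *Hölder at* $x$ if $f(y)-f(x)=O(\|y-x\|^\alpha)$ as $y\to x$ for some $\alpha>0$, which may depend on $x$.

**Theorem 2.** *Let $f:\mathbb R^2\to\mathbb R$ be continuous. At almost every $x\in D(f)$ at which $f$ is Hölder, $f^\ell(x;\cdot)$ is linear, and $\underline f^{\prime\ell}_P(x;\cdot)$ is a quadratic form and is Fréchet.*

The proof rests on two geometric lemmas. A positive nondecreasing function $\psi$ is *thick* if, for some $\gamma\ge1$, there are arbitrarily small $t$ with $\psi(t)\ge t^\gamma$. A set $V$ contains a *$\psi$-cusp* with vertex $x$ and axis $h\in S$ if $B(x+th,\psi(t))\subset V$ for all small $t>0$.

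**Lemma 2.** *Let $\psi$ be thick, $V\subset\mathbb R^2$ open, and $\Lambda$ a $C^1$ arc. Let $A$ be the set of points of $\Lambda$ at which $V$ has density zero and which are vertices of $\psi$-cusps in $V$ with axes not tangent to $\Lambda$. Then $A$ has length zero.*

**Proof.** Step 1. Suppose not. We pass to a subset of positive outer length and apply a linear map. This replaces $\psi(t)$ by some $c\psi(ct)$, which is still thick. We may thus assume that $\Lambda$ lies in the graph of $\varphi:\mathbb R\to\mathbb R$ with $|\varphi'|\le1/4$, and that each $x\in A$ has a slope $b_x\in[-1,1]$ with
$$x+t(b_x,1)+(s,0)\in V\qquad(0<t\le r_0,\ |s|\le\psi(t)).$$
Let $\gamma$ be an exponent for this $\psi$ and put $\kappa=10^{-5}/\gamma$. Reducing $A$ and $r_0<1$, we may also assume that $|V\cap B(x,r)|\le\kappa r^2$ for $x\in A$ and $r\le5r_0$. Finally, by the density theorem, we may assume that the first coordinates of $A$ lie in an interval of length $r\le r_0$ and have outer measure at least $r/2$.

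Keeping $r$ fixed, take a small $\varepsilon$ with $\psi(\varepsilon)\ge\delta:=\varepsilon^\gamma$, and put $L=\log(r/\varepsilon)$. Choose a maximal family $x_1,\dots,x_m\in A$ whose first coordinates $a_i$ are $8\delta$-separated. Then $r/32\le m\delta\le1$. Writing $b_i=b_{x_i}$, we consider the tubes
$$T_i=\{x_i+t(b_i,1)+(s,0);\ \varepsilon\le t\le r,\ |s|\le\delta\}\subset V.$$

Step 2. Above the graph, put $\rho(y)=y_2-\varphi(y_1)$ and $d\nu=dy/\rho(y)$. On $T_i$ we have $t/2\le\rho\le3t/2$, so
$$\delta L\le\nu(T_i)\le4\delta L.\tag{2}$$
Let $\tau=2^{-k}r\ge\varepsilon$. The parts of the tubes with $\tau/2\le t\le\tau$ lie in $2^k$ discs of radius $5\tau$ centred in $A$. Their union therefore has $\nu$-measure at most $2^k\cdot25\kappa\tau^2\cdot4/\tau=100\kappa r$. Summing over $k$, we obtain for small $\varepsilon$
$$\nu\Bigl(\bigcup_iT_i\Bigr)\le200\kappa rL.\tag{3}$$

Step 3. Let $i\ne j$ and $d=|a_i-a_j|$. If a point of $T_i\cap T_j$ has parameters $t$ and $t'$ in the two tubes, then $|t-t'|\le d/4$ and
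$$d\le t|b_i-b_j|+d/4+2\delta.$$
Hence $t|b_i-b_j|\ge d/2$, and $1/\rho\le4|b_i-b_j|/d$ at this point. Since $|T_i\cap T_j|\le4\delta^2/|b_i-b_j|$, we get $\nu(T_i\cap T_j)\le16\delta^2/d$. For small $\varepsilon$ it follows that
$$\sum_{i,j}\nu(T_i\cap T_j)\le4m\delta L+4m\delta(1+\log m)\le12\gamma m\delta L.\tag{4}$$
The Cauchy–Schwarz inequality and (2)–(4) give $(m\delta L)^2\le200\kappa rL\cdot12\gamma m\delta L$. Thus $1/32\le2400\kappa\gamma=0.024$, a contradiction. □

**Lemma 3.** *Let $E\subset\mathbb R^2$ be compact and $\gamma\ge1$. The set of $x\in E$ for which some $h\in S$ satisfies*
$$\operatorname{dist}(x+th,E)\ge t^\gamma\quad\text{for all small }t>0\tag{5}$$
*has measure zero.*

**Proof.** The points satisfying (5) with a non-horizontal $h$ form a $\sigma$-compact set. By Lemma 2 with $V=\mathbb R^2\setminus E$, those of them which are density points of $E$ have length zero on every horizontal line. Fubini's theorem applies. For horizontal $h$ we use vertical lines. □

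**Proof of Theorem 2.** Take $E$ and $g$ from Proposition 1. The points of $E$ at which $f$ is Hölder are covered by the compact sets
$$H_k=\{x\in E;\ |f(y)-f(x)|\le\|y-x\|^{1/k},\ \forall y\in B(x,1/k)\}.$$
Near $H_k$ we have $|f-g|\le C\operatorname{dist}(\cdot,H_k)^{1/k}$.

For almost every $x\in H_k$, a direction $h$ which is not exact satisfies $(f-g)(x+th)\ge ct^2$ for some $c>0$ and all small $t$. Then $\operatorname{dist}(x+th,H_k)\ge t^{3k}$ for small $t$. By Lemma 3, all directions are exact at almost every point of $H_k$. Lemma 1 completes the proof. □

A positive definite quadratic form has a positive minimum on $S$, so we obtain an optimality condition without any stability assumption.

**Corollary 1.** *Let $f:\mathbb R^2\to\mathbb R$ be locally Lipschitz. For almost every $x$, we have $\underline f^{\prime\ell}_P(x;h)>0$ for all $h\in S$ if and only if $x$ is an isolated minimizer of order 2 for $f-f'(x)$, that is,*
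$$f(y)\ge f(x)+f'(x)(y-x)+c\|y-x\|^2$$
*for some $c>0$ and all $y$ near $x$.*

Now we determine the regularity which is needed along curves. A *modulus* is an increasing concave bijection $\omega$ of $[0,\infty)$. We write $f\in C^\omega$ if $|f(y)-f(z)|\le C\omega(\|y-z\|)$ for some $C$ and all $y,z$. Let $Z(f)$ be the set of quadratic points $x\in D(f)$ at which $\underline f^{\prime\ell}_P(x;\cdot)$ is not Fréchet.

**Theorem 3.** *For a modulus $\omega$, the following conditions are equivalent.*

(i) *$\liminf_{r\downarrow0}\omega(r)/r^\alpha=0$ for some $\alpha>0$.*

(ii) *For every $f\in C^\omega(\mathbb R^2)$, the set $Z(f)$ has length zero on every $C^1$ arc.*

(iii) *There is no $f\in C^\omega(\mathbb R^2)$ for which $Z(f)$ contains a line.*

**Proof.** Clearly (ii) implies (iii), and Example 1 below shows that (iii) implies (i). Assume (i). Then $\psi(t)=\omega^{-1}(t^3)$ is thick, and $\psi(t)=O(t^3)$ by concavity. Fix $f\in C^\omega$ and an arc $\Lambda$. By Lemma 1, it suffices to show that all non-tangent directions are exact at almost every quadratic point of $\Lambda$.

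Step 1. The pairs $(x,P_x)$ satisfying Definition 1 form a Borel set, and $P_x$ is unique by (F3). By the Lusin–Souslin theorem, the set of quadratic points and the map $x\mapsto P_x$ are Borel. Egorov's theorem allows us to work in a set $A\subset\Lambda$ of quadratic points on which
$$r^{-2}\int_{B(x,r)}\min\{1,|R_x|/r^2\}\to0$$
uniformly as $r\downarrow0$. By (F3),
$$\sup_{B(x,r)}|P_x-P_z|=o(r^2)\quad\text{uniformly for }x,z\in A,\ \|x-z\|\le r.\tag{6}$$

Step 2. Suppose that the points $z\in A$ having a non-tangent, non-exact direction $h_z$ have positive outer length. The oscillation of $R_z$ on $B_{z,t}=B(z+th_z,\psi(t))$ is $O(t^3)$. Hence there are $c>0$ and $A'\subset A$ of positive outer length such that
$$R_z(y)\ge ct^2,\qquad ct\le\operatorname{dist}(y,\Lambda)\le\|y-z\|\le2t$$
for $z\in A'$, $0<t<c$ and $y\in B_{z,t}$. Let $V$ be the union of these discs.

Fix $x\in A'$ and $\sigma>0$, and let $y\in B_{z,t}\cap B(x,r)$. Then $t\le r/c$ and $\|z-x\|=O(r)$. If $t\le\sigma r$, then $y$ is within $2\sigma r$ of $\Lambda$, and such points have area $O(\sigma r^2)$. If $t>\sigma r$, then (6) gives $R_x(y)\ge c\sigma^2r^2-o(r^2)$, and such points have area $o(r^2)$.

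Since $\sigma$ is arbitrary, $V$ has density zero at every point of $A'$. This contradicts Lemma 2. □

## 4. Higher dimensions

The Kakeya conjecture with the sharp logarithm is the following statement.

$(K_N)$ There is $C$ such that $\int_{\mathbb R^N}(\sum_i\chi_{T_i})^{N/(N-1)}\le C\log(1/\delta)$ whenever $0<\delta<1/2$ and the $T_i$ are $\delta$-neighbourhoods of unit segments with $\delta$-separated directions.

Córdoba [9] proved $(K_2)$. We know of no published proof for $N\ge3$. The three-dimensional estimates in [11,12] lose a factor $\delta^{-\varepsilon}$, which is too much for our argument. Below, $C^{1,\alpha}$ means that the gradient is locally $\alpha$-Hölder.

**Theorem 4.**

(a) *If $f\in C^{1,\alpha}(\mathbb R^N)$ with $1-2/N<\alpha\le1$, then the conclusion of Theorem 2 holds at almost every point of $D(f)$.*

(b) *If $(K_N)$ holds, then Theorem 2 holds in $\mathbb R^N$.*

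(c) *Suppose that there is $\alpha\in(0,1)$ such that, for all $N$ and all $f\in C^{1,\alpha}(\mathbb R^N)$, the Fréchet property holds almost everywhere in $D(f)$. Then, in every dimension, each compact set containing a unit segment in every direction has full upper Minkowski dimension.*

In (b) and (c) we use the projective map $\Pi_\varepsilon(z,u)=(z/u,\varepsilon/u)$. Such maps are a known link between Kakeya and Nikodym problems [13].

**Proof of (a).** Take $E$ and $g$ from Proposition 1. We replace $E$ by its compact subset where $\nabla f=\nabla g$, which has the same measure. Then $|f-g|\le C\operatorname{dist}(\cdot,E)^{1+\alpha}$ near $E$. As in Theorem 2, it suffices to prove Lemma 3 in $\mathbb R^N$ for an exponent with $2/(1+\alpha)<\gamma<N/(N-1)$.

Consider the points of a closed ball of diameter $t_0$ which satisfy (5) for $t\le t_0$. Cover them by $O(\eta^{1-N})$ compact classes, in each of which the axes are within $\eta$ of a fixed $e\in S$. If $x$ and $x+te$, $t>0$, belong to one class, then $t^\gamma\le t\eta$. By Fubini's theorem, each class has measure $O(\eta^{1/(\gamma-1)})$. Since $1/(\gamma-1)>N-1$, the total tends to zero with $\eta$. □

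**Proof of (b).** Again only Lemma 3 has to be extended. Suppose that it fails for some $\gamma$, and let $\kappa>0$. By Fubini's theorem, the density theorem and an affine change of variables, there are $c>0$ and $A\subset[0,1]^{N-1}$ of measure at least $1/2$ with the following properties. For each $a\in A$,
$$|B((a,0),r)\setminus E|\le\kappa r^N\qquad(r\le5N),$$
and there is $b_a$ with $\|b_a\|\le1$ such that $(a+tb_a+s,t)\notin E$ for $0<t\le1$, $\|s\|\le ct^\gamma$.

Take a small $\varepsilon<c$ and put $\delta=\varepsilon^{\gamma+2}$. For $a$ in a maximal $\delta$-separated subset of $A$, let
$$T_a=\{(ua+\varepsilon b_a+s,u);\ 0\le u\le1,\ \|s\|\le\delta\},\qquad G=\sum_a\chi_{T_a}.$$
Put $p=N/(N-1)$. Applying $(K_N)$ to boundedly many families gives $\int G^p\le C\log(1/\delta)$. Here and below the constants depend only on $N$.

Let $\varepsilon\le v\le1/2$. The map $\Pi_\varepsilon$ has Jacobian of absolute value $\varepsilon u^{-N-1}$. It sends the part of $\bigcup T_a$ in the slab $v\le u\le2v$ into the complement of $E$, within distance $3\varepsilon/v$ of $A\times\{0\}$. The image has measure $O(\kappa\varepsilon/v)$, so the part itself has measure $O(\kappa v^N)$.

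The integral of $G$ over the slab is at least $c_1v$. By Hölder's inequality, that of $G^p$ is at least $c_2\kappa^{1-p}$. Summing over dyadic $v$ gives $\kappa^{1-p}\le C(\gamma+2)$, which is false for small $\kappa$. □

**Proof of (c).** Step 1. Suppose that some such set has smaller dimension. Its Cartesian powers also contain unit segments in all directions, and their codimensions tend to infinity. Taking finitely many translates of a dilated power, we get a bounded $X\subset\mathbb R^{n+1}$ which is covered by $O(\delta^{2-n})$ balls of radius $\delta$ and contains a segment $\{(a(y)+uy,u);\ 0\le u\le1\}$ for each $y\in[0,1]^n$.

For small $\varepsilon$ put $\delta=\varepsilon^{2n}$. On $X\cap\{\varepsilon\le u\le1\}$, the map $\Pi_\varepsilon$ is $O(\varepsilon^{-2})$-Lipschitz. The image is therefore covered by $O(\delta^{1-n})$ balls of radius $\delta$. It contains the points $(y+ta(y)/\varepsilon,t)$, $\varepsilon\le t\le1$.

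Let $W_\varepsilon$ be the open $(n+2)\delta$-neighbourhood of the translates of this image by $\mathbb Z^n\times\delta\mathbb Z$. It is periodic, with mean density $O(\delta)$. For each $x\in\mathbb R^{n+1}$ there is $b\in\delta\mathbb Z^n$ with $\|b\|=O(1/\varepsilon)$ such that
$$B(x+t(b,1),\delta)\subset W_\varepsilon\qquad(\varepsilon\le t\le1).\tag{7}$$
At most $\varepsilon^{-n(2n+2)}$ vectors $b$ occur.

Step 2. Choose $\sigma>0$ with $\gamma:=1+(2n+2)\sigma<2/(1+\alpha)$, and then $k$ with $\theta:=(1+\sigma)^k>1+n(2n+2)$. Starting from a small $\tau_1$, put $\varepsilon_i=\tau_i^\sigma$ and $\tau_{i+1}=\varepsilon_i\tau_i$. Then $\varepsilon_{i+k}=\varepsilon_i^\theta$. Define
$$\Phi_{i,\beta}(y,v)=\tau_i(\varepsilon_i^2y+v\beta,v),\qquad\pi_i(y_0,\dots,y_{k-1},v)=(y_{i\bmod k},v).$$
For $x\in[0,1]^{nk+1}$, put $\beta_i=0$ for $i\le0$ and $\beta_i=\beta_{i-k}+\varepsilon_i^2b_i$ for $i\ge1$. Here $b_i$ is given by (7) for $\varepsilon_i$ and the point $\Phi_{i,\beta_{i-k}}^{-1}\pi_ix$.

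As $x$ varies, $\beta_{i-k}$ takes at most $\varepsilon_i^{-n(2n+2)/(\theta-1)}\le1/\varepsilon_i$ values. Let $V_i$ be the union of $\pi_i^{-1}\Phi_{i,\beta}W_{\varepsilon_i}$ over these values $\beta$. It has measure $O(\varepsilon_i)$ in the unit cube. Hence the compact set $E=[0,1]^{nk+1}\setminus\bigcup_iV_i$ has positive measure if $\tau_1$ is small.

Along each residue class modulo $k$, the $\beta_i$ converge with error $O(\varepsilon_i^\theta)$. Let $w_x$ be the vector formed by the $k$ limits and a last coordinate $1$. For $\tau_{i+1}\le t\le\tau_i$, (7) yields
$$\operatorname{dist}(x+tw_x,E)\ge\tfrac13\tau_i\varepsilon_i^{2n+2}-O(\tau_i\varepsilon_i^\theta)\ge t^\gamma/4.$$

Step 3. Let $d$ be the regularized distance from $E$ [10, Chapter VI]. It is comparable to the distance and is smooth off $E$, with $\nabla d=O(1)$ and $\nabla^2d=O(1/d)$. Thus $f(x,s)=d(x)^{1+\alpha}$, with a dummy variable $s\in\mathbb R$, is of class $C^{1,\alpha}$, and $E\times\mathbb R\subset D(f)$.

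At a point of $E\times\mathbb R$, the derivative $\underline f^{\prime\ell}_P$ equals $+\infty$ in the unit direction of $(\eta w_x,1)$ for every $\eta>0$. For fixed $t$, however, the corresponding quotients $\Delta_tf$ tend to zero with $\eta$. So the Fréchet property fails on $E\times\mathbb R$, a contradiction. □

## 5. Examples

We finish with the two examples announced above. Both use the following observation.

(F4) Let $f$ be continuous, $x\in D(f)$ and $f^\ell(x;\cdot)$ linear. If $\underline f^{\prime\ell}_P(x;\cdot)$ is Fréchet and equals $+\infty$ on a dense subset of $S$, then $\Delta_tf(x;h)\to+\infty$ uniformly on $S$. This follows from the continuity of $\Delta_tf(x;\cdot)$.

We also use a variant of Keich's description of the Perron tree [14]. Given $0<\lambda_1\le\lambda_2\le\cdots$ with $\sum2^{-j}\lambda_j<\infty$, let $\mathcal L$ be the family of lines
$$y_1=a_0+\sum_{j\ge1}a_j2^{-j}(1-\lambda_jy_2),\qquad a_0\in\mathbb Z,\ a_j\in\{0,1\}.$$

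**Lemma 4.** *The lines of $\mathcal L$ cover the half-plane $y_2\le0$. Suppose that $\lambda_{j+1}\le(1+\kappa)\lambda_j$ for $j\ge k$, where $\kappa\le1/2$, and that $1/\lambda_{k+1}\le t\le1/\lambda_k$. Then the lines with given $a_0,\dots,a_k$ cross the height $t$ within an interval of length $4\kappa2^{-k}$.*

**Proof.** For $y_2\le0$, the numbers $c_j=2^{-j}(1-\lambda_jy_2)$ satisfy $c_j\le\sum_{i>j}c_i$. Their subsums therefore fill $[0,\sum c_j]\supset[0,1]$. The second assertion follows from
$$\sum_{j>k}2^{-j}|1-\lambda_jt|\le2^{-k}\sum_{i\ge1}2^{-i}\bigl((1+\kappa)^i-1\bigr)=2^{-k}\frac{2\kappa}{1-\kappa}.\qquad\square$$

**Example 1.** Suppose that $\omega$ violates condition (i) of Theorem 3. We construct $f\in C^\omega(\mathbb R^2)$ such that $Z(f)$ contains the axis $y_2=0$.

The sequence $\log(1/\omega(4^{-k}))$ increases to infinity and is $o(k)$. Let $\log\lambda_k$ be its least concave majorant. Then $\kappa_k=\lambda_{k+1}/\lambda_k-1$ decreases to zero. Let $V_0$ be the open set of points $(y_1,t)$, $0<t<1/\lambda_1$, whose horizontal distance from some line of $\mathcal L$ is less than $\omega^{-1}(t)$.

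For large $k$ and $1/\lambda_{k+1}\le t\le1/\lambda_k$, we have $\omega^{-1}(t)\le4^{-k}$ and $2^{-k}\le t$. By Lemma 4, within a disc of radius $r\ge t$ centred on the axis, the section of $V_0$ at height $t$ has length $O(r(\kappa_k+2^{-k}))$. So $V_0$ has density zero uniformly along the axis.

Enumerate the maps $\Phi_n(y)=(\sigma y_1+\beta y_2,\pm y_2)$ with rational $\beta$ and rational $\sigma>0$. Choose $t_n>0$ so small that $V_n=\Phi_nV_0\cap\{|y_2|<t_n\}$ occupies at most the fraction $2^{-n}$ of every disc centred on the axis. Then $V=\bigcup_{n\ge1}V_n$ has density zero at every point of the axis. Put
$$f(y)=\min\bigl\{\omega(\operatorname{dist}(y,\mathbb R^2\setminus V)),\ |y_2|^{3/2},\ 1\bigr\}.$$
Then $f\in C^\omega$. Each $x$ on the axis is a quadratic point with $P_x=0$, satisfies $f^\ell(x;\cdot)=0$, and belongs to $D(f)$.

Each family $\Phi_n\mathcal L$ has a line through $x$. The directions $h$ in which these lines enter $V_n$ are dense in $S$. For such $h$, some $c\in(0,1)$ and all small $t$, we have
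$$\operatorname{dist}(x+th,\mathbb R^2\setminus V)\ge c\,\omega^{-1}(ct).$$
By concavity, the first term of the minimum is then at least $c^2t$. Hence $f(x+th)=|th_2|^{3/2}$ for small $t$, and $\underline f^{\prime\ell}_P(x;h)=+\infty$. Since $f$ vanishes on the axis, (F4) gives $x\in Z(f)$. ♣

**Example 2.** We construct a continuous $f:\mathbb R^2\to\mathbb R$ such that almost every $x\in\Omega=[0,1]^2$ belongs to $D(f)$ and $\underline f^{\prime\ell}_P(x;\cdot)$ is not Fréchet. Steps 1 and 2 are a Nikodym construction in the spirit of [5,6], with control along every line.

Step 1. Let $k\in\mathbb N$ and $\eta>0$. Take $\lambda_j=(1+\kappa)^{j-1}/2$ with a small $\kappa\le1/2$. Restrict the lines of $\mathcal L$ to $1/(2k)\le y_2\le2$ and translate them upwards by $i/(2k)$, $0\le i\le2k$. By Lemma 4, the resulting closed set has horizontal sections of length at most $4(2k+1)\kappa$ per period.

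By compactness, it has a neighbourhood $W$, formed by the integer horizontal translates of finitely many open axis-parallel rectangles, such that the sections of $\overline W$ have length less than $\eta$ per period. By the covering assertion of Lemma 4, each $x\in\mathbb R\times[0,1]$ has a slope $|b|\le1$ with $x+t(b,1)\in W$ for $1/k\le t\le2$.

Let $W_\beta$ be the image of $W$ under $y\mapsto(\sigma y_1+\beta y_2,y_2)$. A segment of length $l$ making an angle at least $1/k$ with $(\beta,1)$ meets $\overline{W_\beta}$ in length at most $\eta l+O(\sigma)$ as $\sigma\downarrow0$, uniformly over such segments. Indeed, its preimage has horizontal speed at least $c/\sigma$, and the section of $\overline W$ changes at only finitely many heights.

Step 2. Let $J$ be a bounded open interval. We construct relatively open sets $\Omega\times J=G_0\supset G_1\supset\cdots$, each projecting onto $\Omega$.

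Given $G_{k-1}$, compactness provides a finite set $\mathcal B\subset J$ such that, for small $\sigma<1/k$, each $x\in\Omega$ has some $\beta\in\mathcal B$ with $\{x\}\times[\beta-\sigma,\beta+\sigma]\subset G_{k-1}$. Let $G_k$ consist of the pairs $(x,b)\in G_{k-1}$ such that, for some $\beta\in\mathcal B$,
$$|b-\beta|<1/k\quad\text{and}\quad\{x+t(b,1);\ 1/k\le t\le2\}\subset W_\beta.$$
By Step 1, $G_k$ projects onto $\Omega$. Moreover, we can choose $\eta$, and then $\sigma$, so that the following holds for every line. The union of these segments, over those $(x,b)\in\overline{G_k}$ for which the angle with the line is at least $2/k$, meets the line in length at most $1/k$. The compact set $\bigcap_k\overline{G_k}$ also projects onto $\Omega$.

We do this for all rational intervals $J$ and add the reflections in the line $y_2=1/2$. We obtain compact sets $K_n\subset\Omega\times S$ such that:

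- for each $x\in\Omega$, the directions $h$ with $(x,h)\in\bigcup K_n$ are dense in $S$;
- for each line, the union of those segments $\{x+th;\ 0<t\le2\}$, $(x,h)\in\bigcup K_n$, which are not parallel to it meets it in length zero.

No segment is horizontal, so their union $Y$ is null by Fubini's theorem.

Step 3. Choose nonempty compact sets $F_1\subset F_2\subset\cdots\subset\Omega\setminus Y$ covering almost all of $\Omega$. Put $\tau_j=2^{-j}$ and
$$M_j=\{x+th;\ (x,h)\in K_1\cup\dots\cup K_j,\ \tau_j\le t\le1\},$$
$$I_j(x,h)=\{x+th;\ \tau_j/4\le t\le\tau_j/2\}.$$
If $x\notin Y$ and $h\in S$, then $I_j(x,h)\not\subset M_j$. Indeed, the non-parallel segments cover length zero, and a parallel segment of $M_j$ meeting $I_j(x,h)$ would force $x\in Y$. By compactness,
$$w(j,k)=\min_{x\in F_k,\,h\in S}\ \max_{y\in I_j(x,h)}\operatorname{dist}(y,M_j)>0,\qquad d_k=\operatorname{dist}(F_k,M_k)>0.$$
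Choose $0<w_k\le d_k/2$ such that $w_k\le w(j,k)$ for the finitely many $j$ with $\tau_j\ge d_k$. Let $\phi_k:\mathbb R^2\to[0,1]$ be smooth, equal to $1$ on $M_k$, and equal to $0$ at distance at least $w_k$ from $M_k$. Define the continuous functions
$$f_m=\sum_{k\ge m}\tau_k^{3/2}\phi_k,\qquad f=f_1.$$

Let $x$ be a non-isolated point of some $F_m$, as is almost every point of $\Omega$. The function $f-f_m$ is smooth, and $f_m\ge0$ vanishes on $F_m$.

Given $h\in S$ and $j\ge m$, let $y\in I_j(x,h)$ be farthest from $M_j$. Then $\phi_k(y)=0$ for $m\le k\le j$. If $\tau_j\ge d_k$, this follows from $M_k\subset M_j$ and $w_k\le w(j,k)$. Otherwise it follows from $\|y-x\|<d_k/2$. Thus $f_m(y)\le\tau_j^{3/2}$, and so $f_m^\ell(x;h)=0$. Consequently $f^\ell(x;\cdot)$ is linear and $x\in D(f)$.

If $(x,h)\in\bigcup K_n$, then $f_m(x+th)\ge(t/2)^{3/2}$ for small $t$. Hence $\underline f^{\prime\ell}_P(x;\cdot)=+\infty$ on a dense set of directions. On the other hand, $\Delta_tf(x;h)$ stays bounded when $x+th\in F_m$. By (F4), $\underline f^{\prime\ell}_P(x;\cdot)$ is not Fréchet. ♣

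Example 2 shows that the Hölder assumption cannot be dropped from Theorem 2. We have not determined the weakest modulus for that theorem, where exceptional sets are measured by area.

## References

[1] D. Bednařík, K. Pastor, Fréchet approach in second-order optimization, Appl. Math. Lett. 22 (2009) 960–967.

[2] J. Marcinkiewicz, A. Zygmund, On the differentiability of functions and summability of trigonometrical series, Fund. Math. 26 (1936) 1–43.

[3] L. Zajíček, Properties of Hadamard directional derivatives: Denjoy–Young–Saks theorem for functions on Banach spaces, J. Convex Anal. 22 (2015) 161–176.

[4] O. Nikodym, Sur la mesure des ensembles plans dont tous les points sont rectilinéairement accessibles, Fund. Math. 10 (1927) 116–168.

[5] R.O. Davies, On accessibility of plane sets and differentiation of functions of two real variables, Proc. Cambridge Philos. Soc. 48 (1952) 215–232.

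[6] A. Chang, M. Csörnyei, K. Héra, T. Keleti, Small unions of affine subspaces and skeletons via Baire category, Adv. Math. 328 (2018) 801–821.

[7] D. Dąbrowski, M. Goering, T. Orponen, On the dimension of $s$-Nikodým sets, arXiv:2407.00306.

[8] I. Altaf, On the measure of neighborhoods of Kakeya and truncated Nikodym sets, arXiv:2611.30622.

[9] A. Córdoba, The Kakeya maximal function and the spherical summation multipliers, Amer. J. Math. 99 (1977) 1–22.

[10] E.M. Stein, Singular Integrals and Differentiability Properties of Functions, Princeton University Press, Princeton, 1970.

[11] H. Wang, J. Zahl, Volume estimates for unions of convex sets, and the Kakeya set conjecture in three dimensions, arXiv:2502.17655.

[12] OpenAI, The Kakeya maximal conjecture in three dimensions, preprint, 2026, github.com/openai/math.

[13] T. Tao, The Bochner–Riesz conjecture implies the restriction conjecture, Duke Math. J. 96 (1999) 363–375.

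[14] U. Keich, On $L^p$ bounds for Kakeya maximal functions and the Minkowski dimension in $\mathbb R^2$, Bull. London Math. Soc. 31 (1999) 213–221.
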